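# On Exact Sampling from Concentrated Random Maximum A-Posteriori Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Low dimensional Gumbel perturbations turn a maximum a-posteriori (MAP) solver into a sampler for the Gibbs distribution. Known concentration inequalities place the perturbed MAP value near its mean. Yet the sampler they support can restart $e^{\Theta(\sqrt n)}$ times on a distribution with $n$ variables and only two modes.

We show that concentration around the *log-partition function* is by itself sufficient for exact sampling. Suppose that the moment generating function, centered there, is within a factor $\kappa$ of its value for independent variables. Then for bounded alphabets, $\tilde O(n^3\kappa)$ expected MAP calls give an exact sample, after a one-time calibration that succeeds with high probability. In particular, $\tilde O(n^3k)$ calls suffice for any distribution bounded by a constant times an unknown mixture of $k$ product distributions. We also prove that the linear dependence on $k$ and $\kappa$ is optimal.

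## 1 Introduction

Posterior distributions in structured prediction often have several well separated modes. Each mode is one interpretation of the data, within which many variables remain uncertain. Local Markov chains rarely cross between modes. A MAP solver ignores these barriers, but it compares modes by height, whereas a sampler must compare them by mass.

Random perturbations aim to bridge this difference. Hazan, Maji and Jaakkola (2013) built a sequential sampler from expected values of perturbed MAP problems. Orabona, Hazan, Sarwate and Jaakkola (2013) bounded the moment generating function of the perturbed value, so that sample averages can replace these expectations. In their work, concentration controls only the accuracy of each step. The number of restarts depends on a separate quantity, the gap between the expected perturbed value and the log-partition function. Two distant modes already make this gap of order $\sqrt n$.

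We ask whether the moment generating function can govern the *whole* cost of sampling. It can, once it is centered at the log-partition function. For a distribution with $k$ product modes, the function centered in this way exceeds that of a product model by a factor of at most $k$, even when the gap is large. We give an exact sampler whose cost is this factor times a fixed polynomial. It needs no knowledge of the number, positions, widths or weights of the modes.

The sampler runs a random walk on the perturbations, exponentially tilted by the MAP value. We have no mixing bound for this walk. Instead we prove a Poincaré inequality that holds for every potential function and concerns only the part of the state space that produces output. An exponential concentration bound follows, which lets us remove the bias exactly.

## 2 Problem statement

**Notation.** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i$ is finite with at least two elements. Write $\mathbf x_{1:j}=(x_1,\dots,x_j)$, $m=\sum_i|\mathcal X_i|$ and $\ell=\log(8|\mathcal X|)$.

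### 2.1 The MAP perturbation framework

A potential $\theta:\mathcal X\to\mathbb R\cup\{-\infty\}$, not identically $-\infty$, defines the Gibbs distribution $p(\mathbf x)=e^{\theta(\mathbf x)}/Z$. A *MAP call* takes unary terms $g_i(a)\in\mathbb R\cup\{-\infty\}$. It returns the maximum of $\theta(\mathbf x)+\sum_ig_i(x_i)$ and, if this is finite, a maximizer. Clamping variables and evaluating $\theta$ are special cases. We count MAP calls, and assume exact real arithmetic and exact draws from gamma distributions.

Let $\mu$ be the law of $m$ independent zero-mean Gumbel variables $\gamma_i(a)$. All integrals and densities below are with respect to $\mu$. We call $\gamma_i=(\gamma_i(a))_{a\in\mathcal X_i}$ a *block*, and set
$$\gamma(\mathbf x)=\sum_i\gamma_i(x_i),\qquad V(\gamma)=\max_{\mathbf x}\{\theta(\mathbf x)+\gamma(\mathbf x)\}.$$
One Gumbel variable has moment generating function $\phi(\lambda)=e^{-c\lambda}\Gamma(1-\lambda)$ for $\lambda<1$, where $c$ is Euler's constant. We use the following classical fact.

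**Theorem 1 (Gumbel-max).** *Let $\pi$ be a distribution on $\mathcal X_j$. Then $\max_a\{\log\pi(a)+\gamma_j(a)\}$ is a zero-mean Gumbel variable, the maximizer has law $\pi$, and the two are independent.*

### 2.2 Sampling with low dimensional perturbations

Even with exact expectations, the sampler of Hazan, Maji and Jaakkola makes $e^\Delta$ passes on average, where $\Delta=\mathbb EV-\log Z$.

For example, let $p$ be uniform on two antipodal points of the binary cube. Then $V-\log Z=\max(S,S')-\log2$, where $S$ and $S'$ are independent sums of $n$ Gumbel variables. The central limit theorem gives $\Delta=(1+o(1))\sqrt{\pi n/6}$.

### 2.3 Measure concentration

We measure concentration around $\log Z$ by
$$\kappa=\kappa(p)=\sup_{0\le\lambda<1}\frac{\mathbb E\,e^{\lambda(V-\log Z)}}{\phi(\lambda)^n}\ \ge1 .$$
If the upper tail of $V-\log Z$ is everywhere at most $C$ times that of a sum of $n$ independent Gumbel variables, then $\kappa\le C$. Unlike $e^\Delta$, the quantity $\kappa$ behaves well under mixtures.

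**Proposition 1.**

*(a) Always $\kappa\le e^\Delta$, and $\kappa=1$ for product distributions.*

*(b) If $p\le\sum_{l=1}^k\alpha_lq_l$ pointwise, for distributions $q_l$ and numbers $\alpha_l>0$, then $\kappa(p)\le\sum_l\max(1,\alpha_l)\,\kappa(q_l)$.*

*Proof.* (a) Let $\mathbb E_j$ average over block $j$. Given the other blocks, $V-\mathbb E_jV$ is a zero-mean Gumbel variable by Theorem 1. The Doob martingale of $V$ has increments $d_j=\mathbb E[V-\mathbb E_jV\mid\gamma_{1:j}]$, so Jensen's inequality gives $\mathbb E[e^{\lambda d_j}\mid\gamma_{1:j-1}]\le\phi(\lambda)$. Hence $\mathbb Ee^{\lambda(V-\mathbb EV)}\le\phi(\lambda)^n$. Since $\Delta\ge0$ (Hazan and Jaakkola, 2012), we get $\kappa\le e^\Delta$. For a product distribution, $V-\log Z$ is a sum of $n$ independent Gumbel variables.

(b) We have
$$e^{V-\log Z}=\max_{\mathbf x}p(\mathbf x)e^{\gamma(\mathbf x)}\le\sum_l\alpha_l\max_{\mathbf x}q_l(\mathbf x)e^{\gamma(\mathbf x)}.$$
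Apply the subadditive function $z\mapsto z^\lambda$ and take expectations. ∎

In the example of Section 2.2, therefore, $\kappa\le2$. Our main result, Theorem 4, is that $O(\kappa\,mn\ell\log^2\ell)$ expected calls give an exact sample.

### 2.4 Related work

The concentration bounds of Orabona et al. (2013) were developed further by Hazan et al. (2019). The closest work to ours is that of Balog et al. (2017). They showed that the ratio defining $\kappa$ is at least one for each $\lambda$, and derived sequential samplers from these exponential moments. Those samplers need the values of the moments. For fixed $\lambda>0$, plain Monte Carlo estimates of them have exponentially large or infinite relative variance, even in product models.

Other exact perturbation samplers use branch and bound (Maddison et al., 2014; Kim et al., 2016). Hashing methods require optimization under parity constraints (Ermon et al., 2013). Barvinok and Samorodnitsky (2007) obtain coarse estimates of the size of a set from linear optimization, and Gotovos et al. (2018) build product-mixture proposals from semigradients. To our knowledge, no earlier method samples arbitrary unknown mixtures of products with polynomially many unary MAP calls.

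Our walk is a form of simulated tempering (Marinari and Parisi, 1992). Tempering the potential works for mixtures of translates of a strongly log-concave density (Ge et al., 2018). It can fail when the modes have unequal widths (Woodard et al., 2009), which motivated the weight-preserving scheme of Tawn et al. (2020). We temper the perturbation and leave the potential unchanged.

The proof borrows three further ideas:

- The sets $C_{\mathbf x}$ below come from the sequential representation of $\log Z$ in Hazan and Jaakkola (2012, Theorem 1).
- Deducing exponential tails from a Poincaré inequality goes back to Gromov and Milman (1983).
- Using Bernoulli factories for exact regenerative simulation goes back to Asmussen, Glynn and Thorisson (1992).

## 3 From concentration of measure to sampling

Fix a number $U\ge Z$ and write $r=Z/U\le1$. The algorithm knows $U$ but not $r$; Section 3.3 explains how to find a good $U$. Put
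$$\eta=\frac1{\sqrt{2n}},\qquad\lambda_t=1-(1+\eta)^{-t}.$$
Let $L$ be the least integer for which $s:=1-\lambda_L\le1/(4\ell)$. Then $L=\Theta(\sqrt n\log\ell)$.

For $0\le t\le L$, define the tilted weights
$$w_t(\gamma)=\frac{e^{\lambda_t(V(\gamma)-\log U)}}{\phi(\lambda_t)^n}.$$
Thus $w_0=1$, and
$$W:=\sum_{t=1}^L\int w_t\le\kappa\sum_{t=1}^Lr^{\lambda_t}\le\kappa L.\tag{1}$$
This is the only place where $\kappa$ enters. It affects the running time but not the correctness of the sampler.

### 3.1 A Poincaré inequality for tilted perturbations

We first find a mixture of product densities underneath each $w_t$, with the Gibbs probabilities as its weights. For $\mathbf x$ with $p(\mathbf x)>0$, let
$$G_j=\max_a\{\log p(a\mid\mathbf x_{1:j-1})+\gamma_j(a)\}.$$
Let $C_{\mathbf x}$ be the set of $\gamma$ for which $x_j$ is the unique maximizer for every $j$. These sets are disjoint, as one sees at the first coordinate where two configurations differ. By Theorem 1,
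$$P_{t,\mathbf x}=\frac{\mathbf 1_{C_{\mathbf x}}\,e^{\lambda_t\sum_jG_j}}{p(\mathbf x)\,\phi(\lambda_t)^n}$$
is a probability density under which the blocks are independent.

Let $B_{t,\mathbf x}=e^{\lambda_t\gamma(\mathbf x)}/\phi(\lambda_t)^n$, which is also a probability density. On $C_{\mathbf x}$ we have $\sum_jG_j=\log p(\mathbf x)+\gamma(\mathbf x)$, and everywhere $V\ge\theta(\mathbf x)+\gamma(\mathbf x)$. Therefore
$$p(\mathbf x)P_{t,\mathbf x}=\mathbf 1_{C_{\mathbf x}}\,p(\mathbf x)^{\lambda_t}B_{t,\mathbf x},\qquad w_t\ge(rp(\mathbf x))^{\lambda_t}B_{t,\mathbf x}.\tag{2}$$
Disjointness and $r\le r^{\lambda_t}$ give
$$\sum_{\mathbf x}rp(\mathbf x)P_{t,\mathbf x}\le w_t.\tag{3}$$

The algorithm cannot compute $C_{\mathbf x}$, so at level $L$ it uses a substitute. Let $C'_{\mathbf x}$ be the set on which $\gamma_j(x_j)$ is the unique largest entry of block $j$, for every $j$. The construction above, applied to the uniform distribution, shows that
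$$D_{\mathbf x}=\mathbf 1_{C'_{\mathbf x}}\,|\mathcal X|^sB_{L,\mathbf x}$$
is a probability density with independent blocks.

Call $\mathbf x$ *heavy* if $rp(\mathbf x)=e^{\theta(\mathbf x)}/U\ge1/|\mathcal X|$, and set
$$\nu=\sum_{\mathbf x\text{ heavy}}rp(\mathbf x)D_{\mathbf x}.$$
The sets $C'_{\mathbf x}$ are disjoint, so one evaluation of $\theta$ determines $\nu(\gamma)$. From (2) and $|\mathcal X|^s\le e^{1/4}$ we obtain
$$\nu\le2w_L,\qquad\int\nu\le1.\tag{4}$$

For an integrable weight $w\ge0$ and a bounded function $f$, let
$$\mathcal V_w(f)=\sum_{j=1}^n\inf_g\int(f-g)^2w,$$
where the $j$th infimum is over functions $g$ that do not depend on block $j$. As a function of $w$, this is increasing, positively homogeneous and superadditive. If $w$ is a probability density with independent blocks, the Efron–Stein inequality states that $\operatorname{Var}_w(f)\le\mathcal V_w(f)$.

For bounded functions $f=(f_1,\dots,f_L)$, put $f_0=0$ and
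$$\mathcal E(f)=\sum_{t=1}^L\left[\mathcal V_{w_t}(f_t)+\int(f_t-f_{t-1})^2\min(w_{t-1},w_t)\right].$$

**Theorem 2.** *For every potential, every $U\ge Z$ and every bounded $f$,*
$$\int f_L^2\,\nu\le A\,\mathcal E(f),\qquad A=36(L+1).$$

*Proof.* Fix a heavy $\mathbf x$. Write $P_t=P_{t,\mathbf x}$ for $t\le L$, and set $P_{L+1}=D_{\mathbf x}$ and $f_{L+1}=f_L$. We claim that
$$\int\min(P_{t-1},P_t)\ge\tfrac12\qquad(1\le t\le L+1).\tag{5}$$

For $t\le L$, both densities belong to an exponential family with log-normalizer $n\log\phi$. For $0\le\lambda<1$,
$$(\log\phi)''(\lambda)=\sum_{i\ge1}(i-\lambda)^{-2}\le2(1-\lambda)^{-2}.$$
Since $\lambda_t-\lambda_{t-1}=\eta(1-\lambda_t)$, their Kullback–Leibler divergence is at most $n\eta^2=1/2$. Pinsker's inequality gives (5).

For $t=L+1$, both densities are at least $B_{L,\mathbf x}$ on $C_{\mathbf x}\cap C'_{\mathbf x}$. Under $B_{L,\mathbf x}$, the sets $C_{\mathbf x}$ and $C'_{\mathbf x}$ have probabilities $p(\mathbf x)^s$ and $|\mathcal X|^{-s}$. Both are at least $3/4$ because $\mathbf x$ is heavy. This proves (5).

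Let $a_t$ and $v_t$ be the mean and variance of $f_t$ under $P_t$, and let $e_t=\int(f_t-f_{t-1})^2\min(P_{t-1},P_t)$. Pointwise,
$$(a_t-a_{t-1})^2\le3\left[(a_t-f_t)^2+(f_t-f_{t-1})^2+(f_{t-1}-a_{t-1})^2\right].$$
Integrating against $\min(P_{t-1},P_t)$ gives $(a_t-a_{t-1})^2\le6(v_t+e_t+v_{t-1})$. As $a_0=v_0=e_{L+1}=0$, the Cauchy–Schwarz inequality yields
$$\int f_L^2D_{\mathbf x}=v_{L+1}+a_{L+1}^2\le12(L+1)\left[\sum_{t=1}^L(v_t+e_t)+v_{L+1}\right].$$

Now multiply by $rp(\mathbf x)$ and sum over heavy $\mathbf x$. By Efron–Stein, superadditivity and (3), the terms of the bracket with $t\le L$ contribute at most $\mathcal E(f)$. By (4), the last term contributes at most $\mathcal V_\nu(f_L)\le2\mathcal E(f)$. ∎

### 3.2 Measure concentration for the exit probability

Set $\beta=1/(8A\ell)$. The *walk* has states $(t,\gamma)$ with $1\le t\le L$. At each step it chooses uniformly among $N=n+2$ moves:

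- **Block $j$**, for $j=1,\dots,n$. Redraw $\gamma_j$ from its conditional law under the weight $w_t$.
- **Down.** With probability $\min(1,w_{t-1}/w_t)$, decrease $t$ by one. On reaching $t=0$, *exit at the bottom*.
- **Up.** If $t<L$, increase $t$ by one with probability $\min(1,w_{t+1}/w_t)$. If $t=L$, *exit at the top* with probability $\beta\nu/w_L$. The *label* of this exit is the heavy $\mathbf x$ with $\gamma\in C'_{\mathbf x}$.

The exit probability is at most one by (4). An up or down move takes at most two MAP calls.

A block move takes $|\mathcal X_j|$ calls. For each $a$, compute the MAP value $z_a$ with $x_j$ clamped to $a$ and with $\gamma_j$ omitted. Put $\pi(a)\propto e^{z_a}$. Draw $a\sim\pi$, $Y\sim\mathrm{Gamma}(1-\lambda_t)$ and standard exponentials $Y_b$, all independent, and set
$$e^{-\gamma_j(b)-c}=\pi(b)Y+\mathbf 1_{\{b\ne a\}}Y_b .$$
At $\lambda_t=0$ this produces independent Gumbel variables, by memorylessness. The tilt $e^{\lambda_tV}$ is proportional to $Y^{-\lambda_t}$, so it changes only the law of $Y$, in the stated way. The same recipe with $t=L$, $\pi$ uniform and $a=x_j$ samples from $D_{\mathbf x}$.

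We start the walk in two ways:

- An *ascent* draws $\gamma\sim\mu$ and, with probability $\min(1,w_1(\gamma))$, runs the walk from $(1,\gamma)$.
- A *descent* from a heavy $\mathbf x$ draws $\gamma\sim D_{\mathbf x}$ and runs the walk from $(L,\gamma)$.

Let $u_t(\gamma)$ be the probability that the walk from $(t,\gamma)$ does not exit at the bottom, and let $u(\mathbf x)=\int u_LD_{\mathbf x}$. Write $\mathcal E(f,g)$ for the bilinear form associated with $\mathcal E$.

**Lemma 1.**

*(a) An ascent exits at the top with the heavy label $\mathbf x$ with probability $\beta rp(\mathbf x)(1-u(\mathbf x))$.*

*(b) An ascent uses at most $1+3mW$ expected calls. The expected numbers of calls $d(\mathbf x)$ of the descents satisfy*
$$\sum_{\mathbf x\text{ heavy}}\beta rp(\mathbf x)d(\mathbf x)\le3mW.$$
*A descent from $\mathbf x$ ends almost surely, and exits at the top with probability $u(\mathbf x)$.*

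*(c) For bounded $f$, we have $\mathcal E(f,u)=\beta\int f_L(1-u_L)\nu$.*

*Proof.* Let $\Pi$ be the measure on states with density $w_t$ at level $t$. Its total mass is $W$, and the sub-Markov kernel $K$ of the walk is reversible with respect to it.

Let $e_\downarrow$ and $e_\uparrow$ be the one-step probabilities of exiting at the bottom and at the top. Then $Ne_\downarrow\Pi$ is the starting measure of an ascent, while $Ne_\uparrow\Pi$ has density $\beta\nu$ at level $L$. By reversibility, the expected occupation measures from these two starting measures are
$$N\Big(\sum_{i\ge0}K^ie_\downarrow\Big)\Pi=N(1-u)\Pi\qquad\text{and}\qquad N\Big(\sum_{i\ge0}K^ie_\uparrow\Big)\Pi\le Nu\,\Pi .$$
Integrating $e_\uparrow\mathbf 1_{C'_{\mathbf x}}$ against the first gives (a). Each has mass at most $NW$, and a step uses at most $(m+4)/N\le3m/N$ expected calls. This gives (b).

Expanding the three kinds of move shows that
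$$N\langle f,(I-K)g\rangle_\Pi=\mathcal E(f,g)+\beta\int f_Lg_L\,\nu .$$
Conditioning on the first step gives $(I-K)u=e_\uparrow$, and (c) follows. ∎

By part (a), the labels of ascents are biased by the factor $1-u(\mathbf x)$. To remove this factor exactly, we must control it for every heavy $\mathbf x$. A bound on its average is not enough.

**Theorem 3.** *For all $\tau\ge0$,*
$$\int(u_L-\tau)_+^2\,\nu\le e^{-16\ell\tau}.$$
*Consequently $u(\mathbf x)\le1/4$ for every heavy $\mathbf x$.*

*Proof.* Let $F(\tau)$ be the integral and let $f=(u-\tau)_+$. The form $\mathcal E$ integrates products of increments against a nonnegative measure. Each increment of $f$ lies between zero and the corresponding increment of $u$. Hence $\mathcal E(f)\le\mathcal E(f,u)$. Theorem 2 and Lemma 1(c) now give
$$F(\tau)\le A\beta\int(u_L-\tau)_+\,\nu=-\frac{F'(\tau)}{16\ell}.$$
Since $F(0)\le1$, the first claim follows.

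For heavy $\mathbf x$ we have $D_{\mathbf x}\le|\mathcal X|\,\nu$. By Jensen's inequality,
$$\big(u(\mathbf x)-\tfrac18\big)_+^2\le|\mathcal X|\,F(\tfrac18)\le|\mathcal X|\,e^{-2\ell}\le\tfrac1{64}.\qquad∎$$

### 3.3 Application to exact sampling

We use the Bernoulli factory of Huber (2016, Theorem 1). Given a coin of unknown bias $z\le(1-\epsilon)/C$, where $C>1$, it produces one flip of bias exactly $Cz$ using at most $9.5C/\epsilon$ expected flips.

By Lemma 1(b), a descent from $\mathbf x$ is a coin of bias $u(\mathbf x)$. By Theorem 3, at most $38$ expected descents therefore give a coin of bias $2u(\mathbf x)$.

**Algorithm 1.** Repeat the following round until it produces an output. In each round, choose one of the two branches by a fair coin.

1. Draw $\mathbf x$ uniformly from $\mathcal X$. If it is not heavy, output it with probability $\beta|\mathcal X|e^{\theta(\mathbf x)}/(2U)$.
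2. Run an ascent. If it exits at the top with label $\mathbf x$, draw $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$. Flip $J$ independent coins of bias $2u(\mathbf x)$, and output $\mathbf x$ if all show heads.

**Theorem 4.** *Let $T=mn\ell\log^2\ell$ and $0<\epsilon,\delta\le1/2$. The following hold for every potential, and none of the procedures needs to know $\kappa$.*

*(a) Given any $U\ge Z$, Algorithm 1 outputs a configuration whose law is exactly $p$. It uses $O(\kappa T\,U/Z)$ expected MAP calls.*

*(b) With probability at least $1-\delta$, a calibration procedure finds $U\in[Z,4Z]$. Conditionally on success, it uses $O(\kappa T\log(\ell/\delta))$ expected calls.*

*(c) Given such a $U$, one can estimate $Z$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$, using $O(\kappa T\epsilon^{-2}\log(1/\delta))$ expected calls.*

*Proof.* (a) The final test in the second branch succeeds with probability
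$$\sum_{j\ge0}2^{-j-1}(2u(\mathbf x))^j=\frac1{2(1-u(\mathbf x))}.$$
By Lemma 1(a), a round thus outputs each heavy $\mathbf x$ with probability $\beta rp(\mathbf x)/4$. The first branch gives the same formula for every other $\mathbf x$. So the output has law $p$, and a round succeeds with probability exactly $\beta r/4$.

Since $\mathbb EJ=1$, Wald's identity and Lemma 1(b) bound the expected cost of the descents in a round by
$$38\sum_{\mathbf x\text{ heavy}}\beta rp(\mathbf x)d(\mathbf x)\le114\,mW.$$
A round therefore uses $O(1+mW)$ expected calls. By (1), the total is $O(m\kappa L/(\beta r))=O(\kappa T/r)$.

(b) Start from $U=|\mathcal X|e^{\max\theta}$, so that $1/|\mathcal X|\le r\le1$. In each stage, run $M=\Theta(\beta^{-1}\log(\ell/\delta))$ rounds, and let $\hat r$ be $4/\beta$ times the fraction that succeed. If $\hat r<3/8$, halve $U$ and begin a new stage. Otherwise stop.

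At most $2\ell$ stages have $r\le1$. In each of them, Bernstein's inequality gives $|\hat r-r|\le1/8$ with probability at least $1-\delta/(2\ell)$. If all these estimates hold, we halve only when $r\le1/2$ and stop only when $r\ge1/4$, as required.

It remains to bound the cost of the stages with $r\le1$. Over these stages, the values $r^{\lambda_t}$ sum to at most $(1-2^{-\lambda_t})^{-1}\le2/\lambda_t$. Moreover,
$$\sum_{t=1}^L\frac1{\lambda_t}\le\sum_{t=1}^L\Big(1+\frac1{t\eta}\Big)=O(L),$$
because $n\le2\ell$ implies $\log L=O(\log\ell)$. By (1), the expected cost is $O(M(\ell+m\kappa L))$, which is the stated bound. Conditioning on success at most doubles it.

(c) Run $\Theta(\beta^{-1}\epsilon^{-2}\log(1/\delta))$ rounds, return $U\hat r$, and apply Chernoff's bound. ∎

For bounded alphabets, $T=O(n^3\log^2n)$. Since $\kappa\le e^\Delta$, the calibrated sampler is never more than a polynomial factor slower than the ideal sequential one. On multimodal distributions it can be far faster.

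**Corollary 1.** *Suppose that $p$ is pointwise at most $C$ times some mixture of $k$ product distributions. After calibration, each exact sample costs $O((k+C)T)$ expected MAP calls. If $\theta$ is the maximum of $k$ potentials of the form $\sum_i\theta_{l,i}(x_i)$, the cost is $O(kT)$.*

*Proof.* In the first case, Proposition 1 gives $\kappa\le k+C$. In the second, $p\le\sum_l(Z_l/Z)q_l$, where $q_l$ and $Z_l\le Z$ are the Gibbs distribution and partition function of the $l$th potential. Hence $\kappa\le k$. ∎

The first hypothesis is one-sided, so it survives conditioning on any event of inverse polynomial probability, with a polynomial increase in $C$. The second covers the uniform distribution on a union of $k$ subcubes that is accessible only through linear optimization. By Proposition 1, the components may also be dependent, provided each has gap $\Delta=O(\log n)$; the cost then remains polynomial.

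## 4 Lower bounds

We now show that the dependence on $k$ in Corollary 1 is optimal. We also show that its components cannot be replaced by arbitrary distributions with bounded dependence. Here $\mathcal X=\{-1,1\}^n$ and $n$ is large.

**Theorem 5.** *Consider algorithms that access $\theta$ only through MAP calls and sample within total variation distance $1/4$.*

*(a) For $n^2\le k\le2^{n^{1/3}}$, uniform distributions on unions of $k+1$ subcubes require $\Omega(k/n^2)$ expected calls in the worst case. Hence no bound of the form $\mathrm{poly}(n)\,\kappa^{1-\epsilon}$ with fixed $\epsilon>0$ is possible.*

*(b) Distributions proportional to $\max(q,q')$ require $e^{\Omega(n)}$ expected calls in the worst case, where $q$ is a product distribution and $q'$ is a product over groups of $200$ variables.*

*Proof.* In both parts we plant a random component in a fixed background, and the solver breaks ties in favor of the background. We arrange two properties:

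1. Each fixed query has a different answer on the two instances with probability at most $\xi$.
2. Some set determined by the planted component has expected Gibbs mass at least $1/2-o(1)$, but contains each fixed point with probability $o(1)$.

Suppose that an algorithm uses at most $Q$ expected calls on every planted instance. Run it on the planted instance and on the background with the same random choices, stopping after $20Q$ calls. The background run is independent of the planted component, so it outputs a point of the set with probability $o(1)$. The planted run does so with probability at least $1/2-1/4-1/20-o(1)$. The runs differ with probability at most $20Q\xi$. Hence $Q=\Omega(1/\xi)$.

(a) At most $2^{n^2}$ subsets of the cube are cut out by halfspaces. By a union bound over $k$ random points, some set $\mathcal N$ of at most $k$ points meets every such subset of density at least $n^2/k$. The background potential is $0$ on $\mathcal N$ and $-\infty$ elsewhere.

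Draw a uniform point $\sigma$, and declare each coordinate free independently with probability $\rho=4(\log_2k)/n$. Plant the subcube $\mathcal S$ of points that agree with $\sigma$ on the other coordinates. With probability $1-o(1)$ we have $|\mathcal S|\ge k^2$. A fixed point lies in $\mathcal S$ with probability $((1+\rho)/2)^n$. This gives property 2.

A query $g(\mathbf x)=\sum_ig_i(x_i)$ detects $\mathcal S$ only if $\mathcal S$ meets
$$H=\{\mathbf x:g(\mathbf x)>\max_{\mathcal N}g\}.$$
This set is cut out by a halfspace, as one sees by replacing infinite terms with large finite ones. It misses $\mathcal N$, so its density is below $n^2/k$.

A best point of $\mathcal S$ is obtained by giving each free coordinate a value preferred by $g$. Its coordinates are independent, and each takes that preferred value with probability $(1+\rho)/2$. With $a=\log k$, its density relative to the uniform distribution has $L^a$ norm at most
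$$\cosh(a\rho)^{n/a}\le e^{na\rho^2/2}\le e^8.$$
By Hölder's inequality, it lies in $H$ with probability at most $e^8(n^2/k)^{1-1/a}\le e^9n^2/k$. This proves (a).

(b) Let $d=200$ divide $n$. For $0\le j\le d$, put $\rho_j=2\sqrt d\,2^{-j/2}$. We claim that some set $\mathcal C_j\subseteq\{-1,1\}^d$ of density at most $2\rho_j$ contains two opposite vertices of every $j$-dimensional face.

If $\rho_j\ge1$, take the whole cube. Otherwise include each point independently with probability $\rho_j$. Some face fails with probability at most $3^d\exp(-\rho_j^22^{j-1})=3^de^{-2d}<1/2$, and Markov's inequality controls the density. This proves the claim.

Let $b$ be the average of the uniform distributions on $\mathcal C_0,\dots,\mathcal C_d$. Given $h\in\mathbb R^d$, consider the face that fixes $x_i=\operatorname{sign}h_i$ whenever $|h_i|\ge\frac12\log2$. One of its two opposite vertices in the appropriate $\mathcal C_j$ gains a nonnegative amount from the free coordinates. Therefore
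$$\max_{\mathbf x}\{h\cdot\mathbf x+\log(2^db(\mathbf x))\}\ge\sum_i\max\big(|h_i|,\tfrac12\log2\big)-\log\big(4\sqrt d\,(d+1)\big).\tag{6}$$

The background is $q'=b^{\otimes n/d}$. For uniform $\sigma$, plant $q(\mathbf x)=2^{-n}\prod_i(1+\sigma_ix_i/3)$ by taking $\theta=\log\max(q,q')$. The set $\{\mathbf x:\sigma\cdot\mathbf x\ge n/6\}$ gives property 2.

Both potentials are finite, so it suffices to consider queries $h\cdot\mathbf x$ with $h\in\mathbb R^n$. The quantity $\max_{\mathbf x}\{h\cdot\mathbf x+\log(2^nq(\mathbf x))\}$ is a sum of independent terms, each with range at most $\log2$. The $i$th term has mean
$$\max\big(|h_i|,\tfrac12\log2\big)-\tfrac12\log\tfrac98 .$$
Now $100\log(9/8)>11.7$, while the last logarithm in (6) is below $9.4$. So the mean of the sum is at least $n/100$ below the corresponding background value. Hoeffding's inequality gives property 1 with $\xi=e^{-n/2500}$. ∎

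## 5 Conclusion

The moment generating function of the perturbed MAP value, centered at $\log Z$, bounds the entire cost of exact sampling and of estimating $Z$. For distributions with $k$ product modes, the number of MAP calls is at most $k$ times a polynomial in the model size. For $k\le2^{n^{1/3}}$, this is optimal up to the polynomial.

The result has limits. Exactness requires a valid upper bound on $Z$, and calibration supplies a tight one only with probability $1-\delta$. The factor $\kappa$ can be exponential when there is extensive dependence within a mode, so we claim no polynomial bound for grid spin glasses with constant couplings. We have not tested the sampler experimentally.

The instances of Theorem 5(b) become easy by Corollary 1 if each group of variables may be perturbed jointly. It would be useful to know when such groups can be discovered from MAP calls alone.

## References

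- S. Asmussen, P. Glynn, H. Thorisson. Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.*, 1992.
- M. Balog, N. Tripuraneni, Z. Ghahramani, A. Weller. Lost relatives of the Gumbel trick. *ICML*, 2017.
- A. Barvinok, A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 2007.
- S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. *ICML*, 2013.
- R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. Preprint, 2018.
- A. Gotovos, H. Hassani, A. Krause, S. Jegelka. Discrete sampling using semigradient-based product mixtures. arXiv:1807.01808, 2018.
- M. Gromov, V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
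- T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
- T. Hazan, S. Maji, T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. *NIPS*, 2013.
- T. Hazan, F. Orabona, A. Sarwate, S. Maji, T. Jaakkola. High dimensional inference with random maximum a-posteriori perturbations. *IEEE Trans. Inf. Theory*, 2019.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016. arXiv:1308.1562.
- C. Kim, A. Sabharwal, S. Ermon. Exact sampling with integer linear programs and random perturbations. *AAAI*, 2016.
- C. Maddison, D. Tarlow, T. Minka. A* sampling. *NIPS*, 2014.
- E. Marinari, G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.*, 1992.
- F. Orabona, T. Hazan, A. Sarwate, T. Jaakkola. On measure concentration of random maximum a-posteriori perturbations. arXiv:1310.4227, 2013.
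- N. Tawn, G. Roberts, J. Rosenthal. Weight-preserving simulated tempering. *Stat. Comput.*, 2020.
- D. Woodard, S. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.*, 2009.
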